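# Listing Triples with Order Is as Hard as Context-Free Reachability

Claude

*Autonomous unpublished manuscript*

**Abstract**

Greedy PAG Search [Claassen and Bucur, 2022] represents the Markov equivalence class of a maximal ancestral graph (MAG) by its lists of triples with order. For n vertices and maximum degree d, these lists are built in O(nd³) time, hence in O(n⁴). We show that the recursion behind them can simulate arbitrary systems of Boolean matrix inclusions. As a result, time O(nd^(3−ε)) is achievable for some ε > 0 if and only if context-free reachability with g rules on N nodes is solvable in time O(gN^(3−ε′)) for some ε′ > 0. Unless all two-way nondeterministic pushdown languages can be recognized in truly subcubic time, the exponent is optimal for every degree bound d = n^δ with 0 < δ ≤ 1, even for a single triple and even with fast matrix multiplication. For a sufficiently large constant degree, deciding a single triple is P-complete.

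## 1 INTRODUCTION

Score-based causal discovery can search over individual graphs or over their Markov equivalence classes. The second approach, familiar from GES [Chickering, 2002], needs a description of a class that is easy both to modify and to compute. For directed acyclic graphs, the skeleton and v-structures suffice. With latent confounders, certain shielded triples matter too, and finding them becomes a problem in itself.

Claassen and Bucur [2022] find them with one recursive rule that combines a listed collider and a listed noncollider into a new triple. The resulting lists define the moves of Greedy PAG Search (GPS) and its *core PAG*, and are rebuilt for every candidate neighbour. Their MAG-to-MEC algorithm takes O(nd³) time, although its output has only O(nd²) entries. Since the rule is a Boolean matrix product at each vertex, one might expect fast matrix multiplication to narrow this gap. This article determines what narrowing it would take.

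### Towards a lower bound for MAG-to-MEC

Earlier work concentrates on upper bounds for testing Markov equivalence. Ali et al. [2009] introduced triples with order through discriminating paths and gave a polynomial-time test. Hu and Evans [2020] reduced the time to O(n⁵), and Wienöbst et al. [2022] to O(n³). The last of these tests is faster than MAG-to-MEC on dense graphs, but does not produce the lists used by GPS. Hu and Evans [2024] observed that the lists can contain redundant triples. We know of no published lower bound for computing them beyond their size.

Our point of comparison is the *cubic bottleneck* of program analysis. Aho et al. [1968] showed that the language of any two-way nondeterministic pushdown automaton (2NPDA) can be recognized in cubic time. A cubic bound also holds for context-free reachability [Yannakakis, 1990]. Logarithmic factors have been saved [Rytter, 1985, Chaudhuri, 2008], but to our knowledge neither exponent has been lowered, with or without fast matrix multiplication. Following Heintze and McAllester [1997], we use reductions from 2NPDA recognition as evidence of hardness. Bringmann et al. [2024] derived hardness of context-free reachability from a hypothesis about finite automata. Jin [2026] has refuted that hypothesis, and we do not use it.

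The main step is a construction that turns the recursion for triples into a small programming language. A rule on a domain of size h costs O(h) vertices of degree O(h), and rules may depend on each other cyclically although the graph is ancestral. All our reductions are unconditional. An assumption is needed only to read them as lower bounds.

Section 2 fixes notation and section 3 gives the construction. Section 4 proves the equivalence with context-free reachability, and section 5 derives the limits on sequential and parallel algorithms. Appendix A discusses their scope, and Appendix B contains the proofs.

## 2 NOTATION AND TERMINOLOGY

We use the standard terminology for ancestral graphs [Richardson and Spirtes, 2002]. The graphs we construct have only directed (→) and bi-directed (↔) edges. Such a graph is *ancestral* if no edge has an arrowhead at an ancestor of its other endpoint. Vertices joined by ↔ are *spouses*. We write v ∗→ w for an edge with an arrowhead at w, and v ≁ w for distinct nonadjacent vertices. The set of parents of vertices in W is pa(W).

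A *triple* ⟨a,b,c⟩ is a path on three vertices, identified with its reverse. It is a *collider* if both edges have an arrowhead at b, and *unshielded* if a ≁ c. A path is *inducing* if each interior vertex is a collider on it and an ancestor of an endpoint. An ancestral graph is *maximal*, or a MAG, if and only if no inducing path joins two nonadjacent vertices [Richardson and Spirtes, 2002].

**Definition 1** [Claassen and Bucur, 2022]. *The lists 𝔆 and 𝔇 are the smallest sets of colliders and noncolliders, respectively, such that:*

- *every unshielded triple is listed;*
- *a triple ⟨a,b,c⟩ is listed whenever ⟨q,a,b⟩ ∈ 𝔆 and ⟨q,a,c⟩ ∈ 𝔇 for some q.*

The *order* of a triple is the first round in which it is listed, with unshielded triples in round 0. We work only with this recursive definition, and make no claim about the path-based definition of Ali et al. [2009].

**MAG-to-MEC** is the problem of computing 𝔆 and 𝔇, without the numerical orders. **Triple membership** asks whether one given triple is listed. About the core PAG we need one fact: it has a tail at b on the edge to c exactly when the second clause lists some noncollider ⟨a,b,c⟩, with c in the position shown.

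Running times refer to a word RAM, with graphs given by adjacency lists. *Truly subcubic* means O(N^(3−ε)) for some ε > 0.

## 3 COMPUTING WITH TRIPLES WITH ORDER

### 3.1 WITNESSES

The second clause of Definition 1 forces a → c, so a listed shielded triple has a natural direction. We write **[a,b,c]** for the statement that ⟨a,b,c⟩ is listed and a → c.

**Lemma 1.** *In a MAG, [a,b,c] holds if and only if a → c, b ∗→ a, b is adjacent to c, and there is a* witness *q ∉ {b,c} with q ∗→ a such that*

- *(W1) q ≁ b, or [q,a,b], or [b,a,q];*
- *(W2) q ≁ c, or [q,a,c].*

*The witness can be chosen so that the triples used have lower order than ⟨a,b,c⟩. No witness is a spouse of b or of c.*

The last sentence suggests the design. We join almost all pairs by bi-directed edges, so that very few vertices can act as witnesses.

### 3.2 TRIPLE PROGRAMS

**Definition 2.** *A* triple program of width h *has finitely many* stations, *each occurring in some rule. Station t has a nonempty domain Ω_t of size at most h and holds a relation S_t ⊆ Ω_t³. There are three kinds of rule.*

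- ***Input:*** *S_t contains a given union of at most h boxes U_r × V_r × W_r.*
- ***Move*** *t ⇒ u, given binary relations E₁, E₂, E₃: if (x,y,z) ∈ S_t, (x,y′) ∈ E₁, (y,x′) ∈ E₂ and (z,z′) ∈ E₃, then (x′,y′,z′) ∈ S_u.*
- ***Join*** *(s,t;o), on a common domain: if (x,y,w) ∈ S_s and (x,y,z) ∈ S_t, then (w,x,z) ∈ S_o.*

*The* solution *is the least family of relations closed under the rules.*

A move with three identity relations is a *swap* of the first two coordinates. A move followed by a swap applies any chosen relation to each coordinate. In particular, two swaps copy a relation.

Call a station *plain* if it has one incoming move, one outgoing move, and no other role. A program is *normal* if the following hold.

- **(N1)** Each station is in at most three moves and at most one input or join rule. The stations of a join are distinct.
- **(N2)** Input stations have no incoming move. The only moves at a join (s,t;o) are one into s, one into t, and one out of o. Their other ends are plain.
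- **(N3)** The undirected multigraph of moves, with each join contracted to a point, has no cycle of length less than five.

**Lemma 2.** *A program with g rules can be turned into a normal program of the same width with O(g) rules, in which each original relation is held by a station that has no outgoing move and belongs to no join.*

### 3.3 FROM PROGRAM TO MAG

Take a normal program. Give each station t three vertex classes X_t, Y_t, Z_t, each a copy of Ω_t. The classes are disjoint, except that at every join (s,t;o) we identify

X_s = X_t,  Y_s = Y_t,  X_o = Z_s.

An input station also has a class R_t, with one vertex r for each box. For other stations R_t is empty.

**Definition 3.** *The graph 𝒢 on these vertices is built in three steps. An arrow or a nonadjacency between sets applies to all pairs.*

1. ***Directed edges.***
   - *For each station t: X_t ∪ Y_t → Z_t.*
   - *For each move t ⇒ u: Y_u → Z_t.*
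   - *For each join (s,t;o): X_t ∪ Y_t → Z_o and Y_o → Z_t.*
2. ***Nonadjacent pairs.*** *Put X̂_t = X_t ∪ pa(X_t).*
   - *For each station t: all pairs within X_t.*
   - *For each move t ⇒ u: the pairs in E₁ ⊆ X_t × Y_u, E₂ ⊆ Y_t × X_u and E₃ ⊆ Z_t × Z_u. In addition, X_u ≁ X̂_t and Z_u ≁ pa(Z_t) ∖ Y_u.*
   - *For each join (s,t;o): the pairs in X_t × Y_o and in Z_t × Z_o that are copies of the same element.*
   - *For each r ∈ R_t: r is nonadjacent to X_t ∖ U_r, to V_r ⊆ Y_t and to W_r ⊆ Z_t.*
3. ***All remaining pairs*** *are joined by ↔.*

Note that X̂_t = X_t unless t is the output of a join.

**Lemma 3.** *𝒢 is a MAG, and its directed paths have at most two edges.*

**Lemma 4.** *For (x,y,z) ∈ X_t × Y_t × Z_t, the statement [x,y,z] holds in 𝒢 if and only if (x,y,z) ∈ S_t in the solution.*

A move replaces the three vertices one at a time:

[x,y,z] ⟹ [y,y′,z] ⟹ [y′,x′,z] ⟹ [x′,y′,z′].

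Each step uses a nonadjacency between the outgoing and the incoming vertex, and these nonadjacencies encode E₁, E₂ and E₃. Many other triples are listed too. The proof shows that none of them affects the triples we read.

### 3.4 FROM DENSE TO SPARSE

To control the degree we delete bi-directed edges between distant vertices. Deleting an edge can create a witness or violate maximality. Both problems are avoided if a child keeps edges over a longer range than its parents.

**Lemma 5.** *Let 𝒢 be a MAG without undirected edges, and let ρ(v) be the length of the longest directed path ending at v. Let dist be a pseudometric, possibly taking the value ∞, with dist(v,w) ≤ 1 whenever v and w are not spouses. Obtain 𝒢′ by deleting every edge with*

dist(v,w) > 4 + ρ(v) + ρ(w).

*Then 𝒢′ is a MAG. If dist(b,c) ≤ 3, then [a,b,c] holds in 𝒢′ if and only if it holds in 𝒢.*

**Theorem 1.** *From a triple program with g rules and width h, one can construct in O(gh²) time a MAG with O(gh) vertices and maximum degree O(h), such that for every station t,*

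(x,y,z) ∈ S_t  ⟺  ⟨x,y,z⟩ ∈ 𝔇,

*where the right side uses three designated copies of Ω_t. If |Ω_t| = 1, this is also equivalent to the core PAG having a tail at y on the edge to z. The MAG has no undirected edges and no directed path with more than two edges.*

## 4 MOVING BETWEEN MAGS AND MATRICES

A *matrix system* of dimension N has N × N Boolean matrix variables and g rules of the forms

M ⊇ PQ,  M ⊇ P,  M ⊇ F,

where F is a given constant matrix and the product is Boolean. To *solve* it is to output its least solution.

This is all-pairs context-free reachability, for all nonterminals of a grammar in binary form, written in the matrix style of Valiant [1975]. The variables are nonterminals and the constants are the adjacency matrices of the edge labels. The standard algorithm takes O(gN³) time.

Call a constant *single-diagonal* if all its nonzero entries have the form (p,p+Δ) for one integer Δ.

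**Lemma 6.** *A system with g rules, dimension m⁴ and single-diagonal constants can be translated in O(gm⁶) time into a triple program with O(g) rules and width m³. Each entry of the least solution is represented by one tuple.*

The translation loses no exponent. By Theorem 1 it gives n = O(gm³) and d = O(m³), so nd³ = O(gm¹²) = O(gN³).

We also use ordinary *blocking*. After padding with zeros, cut every matrix into k × k square blocks. A product rule becomes k³ rules on blocks, and any other rule becomes k² rules. Blocks of single-diagonal matrices are single-diagonal.

**Theorem 2.** *The following are equivalent.*

1. *For some ε > 0, MAG-to-MEC can be solved in O(nd^(3−ε)) time, for all n and all degree bounds d ≥ 1.*
2. *For some ε′ > 0, matrix systems can be solved in O(gN^(3−ε′)) time, for all g and N.*

## 5 LIMITS ON MAG-TO-MEC

### 5.1 RUNNING TIME

Theorem 2 leaves room for an algorithm that is faster only at one density, or that answers only one query. The next result covers both.

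**Theorem 3.** *Fix 0 < δ ≤ 1 and ε > 0. Suppose triple membership can be decided in O(n^(1+3δ−ε)) time on MAGs with n vertices and maximum degree at most n^δ. Then every 2NPDA language can be recognized in O(N^(3−η)) time on words of length N, where*

η = 3 min(ε, 2δ)/(1+3δ).

*The same conclusion follows if one specified mark of the core PAG can be computed in that time.*

For δ = 1, any O(n^(4−ε)) algorithm would therefore lower the exponent of Aho et al. [1968]. The theorem places no restriction on the techniques that the algorithm uses.

### 5.2 PARALLEL TIME

At constant degree, MAG-to-MEC already takes linear time. One could still hope for a highly parallel algorithm.

**Corollary 7.** *There is a constant d₀ such that triple membership is P-complete under logspace reductions on MAGs of maximum degree at most d₀. Unless NC = P, it cannot be decided in polylogarithmic time with polynomially many processors.*

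## 6 CONCLUSION

A polynomial saving in the factor d³ of MAG-to-MEC is equivalent to a polynomial saving in the factor N³ of context-free reachability. If some 2NPDA language has no truly subcubic algorithm, the exponent obtained by Claassen and Bucur is optimal at every polynomial degree bound, including the exponent four for dense graphs. These are worst-case results with large constants, and they do not conflict with good performance on random sparse MAGs. They suggest that a better worst-case bound for this step of GPS should be sought by changing which triples are recorded.

## References

A. Abboud is not cited here; all works used are listed below.

A. V. Aho, J. E. Hopcroft, and J. D. Ullman. Time and tape complexity of pushdown automaton languages. *Information and Control*, 13(3), 1968.

R. A. Ali, T. S. Richardson, and P. Spirtes. Markov equivalence for ancestral graphs. *Annals of Statistics*, 37(5B):2808–2837, 2009.

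K. Bringmann, A. Grønlund, M. Künnemann, and K. G. Larsen. The NFA acceptance hypothesis: Non-combinatorial and dynamic lower bounds. In *ITCS*, 2024. arXiv:2311.10204.

S. Chaudhuri. Subcubic algorithms for recursive state machines. In *POPL*, 2008.

D. M. Chickering. Optimal structure identification with greedy search. *JMLR*, 3:507–554, 2002.

T. Claassen and I. G. Bucur. Greedy equivalence search in the presence of latent confounders. In *UAI*, PMLR 180:443–452, 2022.

L. M. Goldschlager. The monotone and planar circuit value problems are log space complete for P. *SIGACT News*, 9(2), 1977.

N. Heintze and D. McAllester. On the cubic bottleneck in subtyping and flow analysis. In *LICS*, 1997.

Z. Hu and R. J. Evans. Faster algorithms for Markov equivalence. In *UAI*, PMLR 124:739–748, 2020.

Z. Hu and R. J. Evans. A fast score-based search algorithm for maximal ancestral graphs using entropy. arXiv:2402.04777, 2024.

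C. Jin. A note on NFA acceptance. arXiv:2612.28350, 2026.

T. Richardson and P. Spirtes. Ancestral graph Markov models. *Annals of Statistics*, 30(4):962–1030, 2002.

W. Rytter. Fast recognition of pushdown automaton and context-free languages. *Information and Control*, 67, 1985.

P. Spirtes and T. Richardson. A polynomial time algorithm for determining DAG equivalence in the presence of latent variables and selection bias. In *AISTATS*, 1997.

L. G. Valiant. General context-free recognition in less than cubic time. *Journal of Computer and System Sciences*, 10(2), 1975.

M. Wienöbst, M. Bannach, and M. Liśkiewicz. A new constructive criterion for Markov equivalence of MAGs. In *UAI*, PMLR 180:2107–2116, 2022.

M. Yannakakis. Graph-theoretic methods in database theory. In *PODS*, 1990.

J. Zhang. On the completeness of orientation rules for causal discovery in the presence of latent confounders and selection bias. *Artificial Intelligence*, 172:1873–1896, 2008.

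## A REMARK ON WHAT REMAINS EASY

Our bounds do not apply to testing Markov equivalence, which takes O(n³) time [Wienöbst et al., 2022]. That test can also be parallelized. By Spirtes and Richardson [1997], two MAGs with the same skeleton and v-structures are inequivalent exactly when a path that is discriminating in both gives its penultimate vertex different collider status. For a fixed last edge, this is a reachability question among the common parents of the last vertex, so the test is in NC.

Nor do we claim a bound for the completed PAG. In the proof of Theorem 3, the last move t ⇒ u is a swap on a one-element domain. Thus y_t ↔ y_u ↔ x_u is a v-structure and y_t ≁ z_u. Rule R1 of Zhang [2008] orients y_u → z_u immediately. The hard question is whether the *core* PAG already contains this tail.

## B PROOFS

**Proof of Lemma 1.** A collider ⟨q,a,b⟩ has arrowheads at a from q and b. Given this, ⟨q,a,c⟩ is a noncollider exactly when a → c, since a vertex with an arrowhead has no undirected edge.

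Each of these two triples is listed exactly when it is unshielded or is derived in one of its two directions. The direction [c,a,q] would give a → c → q ∗→ a, which is not ancestral. This leaves (W1) and (W2). The statement about orders follows from the definition of the rounds. Finally, each alternative in (W1) makes q and b nonadjacent or joins them by a directed edge, and (W2) does the same for q and c. ∎

**Proof of Lemma 2.** Give each rule its own fresh stations. Replace each original station by a chain of copies: first one for each occurrence in a conclusion, then one for each occurrence in a premise, then a final one. Using two swaps each time, copy each rule's conclusion into its place in the chain, copy along the chain, and copy each premise out to its rule.

The premise copies and the final copy hold the union of all conclusions, so the least solution is preserved. Now replace every move by itself followed by four swaps through new stations. The result satisfies (N1)–(N3) and has O(g) rules. ∎

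**Proof of Lemma 3.** By normality, no pair receives conflicting instructions. Only Z-classes have parents. The only Z-classes with children are the classes Z_s = X_o at joins, whose children form Z_o. Their parents X_t ∪ Y_t are also parents of Z_o. So the directed part is acyclic and transitive, and its paths have at most two edges. In particular, 𝒢 is ancestral.

Suppose ⟨v,v₁,…,v_k,w⟩ is inducing and v ≁ w. The arrowhead at v₁ prevents it from being an ancestor of v, so it is an ancestor of w. Likewise v_k is an ancestor of v. If v → v₁, then v_k is an ancestor of w, contradicting the arrowhead at v_k. Thus v ↔ v₁, and symmetrically v_k ↔ w. By transitivity, each endpoint has a parent that is a spouse of the other.

Both endpoints therefore lie in Z-classes. There are four kinds of nonadjacent pair of such vertices.

- Both lie in Z_s = X_o. They have the same parents.
- They lie in Z_t × Z_u for a move t ⇒ u. Each parent of Z_t is either in Y_u ⊆ pa(Z_u) or nonadjacent to Z_u.
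- They lie in X_o × Z_u for a move o ⇒ u out of a join. All parents of X_o are nonadjacent to Z_u.
- They lie in Z_t × Z_o at a join. All parents of Z_t are parents of Z_o.

In each case, no parent of the first vertex is a spouse of the second. Hence 𝒢 is maximal. ∎

**Proof of Lemma 4.** For a class W, let ns(W) be the set of vertices q that fail to be a spouse of some w ∈ W ∖ {q}. By Lemma 1, a witness for [a,b,c] lies in the ns-sets of the classes of both b and c.

*Step 1: possible witnesses.* Tables 1 and 2 are read directly from Definition 3.

| Class | ns is contained in the union of |
|---|---|
| X_t | X_t, Z_t, R_t, X̂_p, Y_p, X_u, Y_u, Z_u |
| Y_t | Z_t, R_t, X_p, Z_p, Z_t′, X_u, Z_u |
| Z_t | X_t, Y_t, R_t, X̂_p, Y_p, Z_p, Y_t′, Y_u, Z_u |

Table 1: A station t in no join. Here p ranges over its predecessors, u over its successors, and t′ over the other successors of its predecessors.

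| Class | ns is contained in the union of |
|---|---|
| X := X_s = X_t | X, A, B, C, Z, X_p, Y_p, X_p′, Y_p′, X_u, Z_u |
| Y := Y_s = Y_t | B, C, Z, X_p, Z_p, X_p′, Z_p′, X_u, Z_u |
| A := Y_o | X, C, Z, X_u, Z_u |
| B := Z_s = X_o | X, Y, B, Z, X_p′, Y_p′, Z_p′, X_u, Y_u, Z_u |
| C := Z_t | X, Y, A, Z, X_p, Y_p, Z_p |
| Z := Z_o | X, Y, A, B, C, Y_u, Z_u |

Table 2: A join (s,t;o), with moves p′ ⇒ s, p ⇒ t and o ⇒ u.

For every move t ⇒ u, including those entering or leaving a join, intersecting rows gives

(a) ns(Y_u) ∩ ns(Z_t) ⊆ X_t ∪ ⋃{Z_v : t ⇒ v},

(b) ns(X_u) ∩ ns(Z_t) ⊆ X̂_t ∪ Y_t ∪ Z_u.

Any further coincidence of classes would give a cycle of at most four moves, which (N3) excludes.

*Step 2: moves and inputs.* Fix a move t ⇒ u and vertices x′ ∈ X_u, y′ ∈ Y_u, z ∈ Z_t.

**(1)** For v ∈ X̂_t ∪ Y_t, [v,y′,z] holds if and only if v ∈ Y_t and [x,v,z] holds for some x ∈ X_t with (x,y′) ∈ E₁.

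The Z-classes in (a) are nonadjacent to v, so a witness is some x ∈ X_t. No edge from X_t has an arrowhead at X̂_t, so v ∈ Y_t. The vertices x and y′ are spouses unless (x,y′) ∈ E₁, so (W1) is exactly this condition. Since x → z, (W2) is [x,v,z]. For the converse, the other edges required by Lemma 1 are x ↔ v ↔ y′ and v,y′ → z, which are present.

**(2)** [y′,x′,z] holds if and only if [y,y′,z] holds for some y ∈ Y_t with (y,x′) ∈ E₂.

Vertices of Z_u are children of y′, so by (b) a witness q lies in X̂_t ∪ Y_t. It is a parent of z, so (W2) is [q,y′,z]. By (1), this forces q ∈ Y_t. Then (W1) says (q,x′) ∈ E₂. The converse uses y ↔ y′ ↔ x′ ↔ z and y′ → z.

**(3)** Let u be any station other than the output of a join, and let (x′,y′,z′) ∈ X_u × Y_u × Z_u. Then [x′,y′,z′] holds if and only if the tuple lies in an input box of u, or there are a move t ⇒ u and a vertex z ∈ Z_t with (z,z′) ∈ E₃ and [y′,x′,z].

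If u is in no join, ns(Y_u) ∩ ns(Z_u) is contained in R_u, the X- and Z-classes of its predecessors, and the Z-classes of its successors. The predecessors' X-classes and the successors' Z-classes are nonadjacent to x′.

For the two premises of a join, in the notation of Table 2,

- ns(Y) ∩ ns(C) ⊆ X_p ∪ Z_p ∪ Z;
- ns(Y) ∩ ns(B) ⊆ X_p′ ∪ Z_p′ ∪ B ∪ Z ∪ X_u ∪ Z_u.

Apart from Z_p and Z_p′, every class on the right consists of children of X or is nonadjacent to X.

In all cases, then, a witness is a box vertex r or a vertex z in the Z-class of a predecessor. A box vertex has only bi-directed edges, so it is a witness exactly when x′ ∈ U_r, y′ ∈ V_r and z′ ∈ W_r. For z we have z ↔ x′ and y′ → z. Thus (W1) is [y′,x′,z], and (W2) says (z,z′) ∈ E₃. The remaining required edges x′ ↔ y′ and x′,y′ → z′ are present.

*Step 3: joins.* Use the notation of Table 2, with a ∈ A, b ∈ B, c ∈ C and z ∈ Z. Let x_a ∈ X and c_z ∈ C be the copies of a and z.

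**(4)** For v ∈ X ∪ Y and w ∈ B ∪ C, [v,a,w] holds if and only if v ∈ Y and [x_a,v,w] holds.

A witness lies in X ∪ Z ∪ X_u ∪ Z_u. Vertices of Z are children of v, and the last two classes are nonadjacent to v. So the witness lies in X, and v ∈ Y because X has no internal edges. Now (W1) forces the witness to be x_a, and (W2) is [x_a,v,w]. Conversely, x_a ↔ v ↔ a and v → w, and a is adjacent to w.

**(5)** [a,b,c] holds if and only if [y,a,b] and [y,a,c] hold for some y ∈ Y.

A witness q lies in X ∪ Y ∪ Z, and vertices of Z are children of a. Thus q is a parent of both b and c, so (W1) and (W2) are [q,a,b] and [q,a,c]. By (4), q ∈ Y. The converse uses y ↔ a ↔ b ↔ c and a → c.

**(6)** [b,a,z] holds if and only if [a,b,c_z] holds.

A witness q lies in X ∪ C ∪ Z_u, and Z_u is nonadjacent to b. If q ∈ X, then q → z, so (W2) requires [q,b,z]. This needs b ∗→ q, whereas q → b. Hence q ∈ C. Now (W2) forces q = c_z, and since a → q, (W1) is [a,b,c_z]. The converse uses c_z ↔ b ↔ a and a,b → z.

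*Step 4: conclusion.* Let T_t be the set of tuples in X_t × Y_t × Z_t for which [x,y,z] holds. The "if" parts of (1)–(3) show that these relations are closed under inputs and moves. Those of (4)–(6) show closure under joins. Hence S_t ⊆ T_t.

For the reverse inclusion, always choose witnesses that use triples of lower order. The "only if" parts then show that each member of T_t follows by one program rule from members of lower order. Induction on order gives T_t ⊆ S_t. ∎

**Proof of Lemma 5.** Call a pair *near* if dist(v,w) ≤ 4 + ρ(v) + ρ(w). Near pairs have the same edge, or absence of an edge, in both graphs. Only bi-directed edges are deleted, so 𝒢′ is ancestral with the same ancestor relation. If a → c, then dist(a,c) ≤ 1 and ρ(c) ≥ ρ(a) + 1. Therefore

(∗) if {q,a} is near and a → c, then {q,c} is near.

Suppose an inducing path of 𝒢′ joins vertices v and w that are nonadjacent in 𝒢′. Its first interior vertex is near v and is an ancestor of w. Repeated use of (∗) shows that {v,w} is near. So v ≁ w also in 𝒢, where the path is still inducing. This contradicts maximality of 𝒢.

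Now suppose dist(b,c) ≤ 3 and [a,b,c] holds in one of the graphs. We show by induction on its order there that it holds in the other. Choose a witness q that uses triples of lower order. Then q and c are not spouses in 𝒢. If the graph is 𝒢, this is Lemma 1. If it is 𝒢′, it follows from Lemma 1 and (∗).

Thus both q and a are within distance 1 of c. All pairs among q,a,b,c have distance at most 4, so these vertices induce the same subgraph in 𝒢 and 𝒢′. The induction hypothesis covers each shielded premise:

- for [q,a,c], we have dist(a,c) ≤ 1;
- for [b,a,q], we have dist(a,q) ≤ 2;
- for [q,a,b], we have q → b, so dist(a,b) ≤ 3.

Hence q is a witness in the other graph too. ∎

**Proof of Theorem 1.** Normalize the program and consider 𝒢. Join two classes if one occurs in the other's row of Table 1 or 2. By (N1), this class graph has bounded degree. Apply Lemma 5, taking the distance between vertices to be the distance between their classes.

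Since ρ ≤ 2, surviving edges join classes at distance at most 8. Each class has at most h vertices, so the degree is O(h). The graph 𝒢′ can be written down directly in O(gh²) time, without building 𝒢. Since Y_t → Z_t, Lemmas 4 and 5 give the claimed equivalence, and the triples in question are noncolliders.

If |Ω_t| = 1, use the station supplied by Lemma 2. There pa(z) = {x,y}, so [x,y,z] is the only triple that can place a tail at y on the edge to z. ∎

**Proof of Lemma 6.** Let Ω = {0,…,m³−1}, and also identify Ω with {0,…,m−1}³. Write the matrix index Im³ + i as (I,i), where 0 ≤ I < m and i ∈ Ω. Represent a variable M by

S_M = { ((I,J,0), i, j) : M[(I,i),(J,j)] = 1 }.

A rule M ⊇ P is a copy. In a single-diagonal constant with offset Δ, the value i determines j = (i+Δ) mod m³. Its representation is therefore a union of m³ boxes, one for each i, and is an input.

The relation {(x,y,y) : x,y ∈ Ω} is also a union of m³ boxes. Using it as the second premise of a join sends (x,y,w) to (w,x,y). Together with swaps, this implements any permutation of coordinates with O(1) rules.

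For M ⊇ PQ, use moves and permutations to form

- { ((I,J,K), l, i) : P[(I,i),(K,l)] = 1, J arbitrary },
- { ((I,J,K), l, j) : Q[(K,l),(J,j)] = 1, I arbitrary }.

Their join contains (i,(I,J,K),j) exactly when both entries are 1 for some l. A final move sends this tuple to ((I,J,0),i,j) in S_M, taking the union over K. This adds exactly the entries of PQ.

Each matrix rule uses O(1) program rules and fresh intermediate stations, so the least solutions agree. Each program rule can be written in O(m⁶) time. ∎

**Proof of Theorem 2.** We may assume that the given ε or ε′ is at most 1.

*(1) implies (2).* Let m = ⌊N^(1/12)⌋ and k = ⌈N/m⁴⌉. Then k³ ≥ N² and k = O(N/m⁴). Block the system to dimension m⁴, and replace each constant rule by one rule per nonzero entry. There are now O(gk³) rules, and all constants are single-diagonal.

Lemma 6 and Theorem 1 give a MAG with n = O(gk³m³) and d = O(m³). Constructing it, computing its lists and reading off the solution takes time

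O(nd^(3−ε)) = O(gk³m^(12−3ε)) = O(gN^(3−ε/4)).

*(2) implies (1).* Given a MAG, possibly with undirected edges, introduce d × d matrices C_a, D_a and W_a for each vertex a. Index them by the neighbours of a and pad with zeros. Impose the following rules.

- Each unshielded triple ⟨q,a,b⟩ sets entries [q,b] and [b,q] of C_a if it is a collider, and of D_a otherwise.
- W_a ⊇ C_a D_a.
- If b and c are adjacent neighbours of a, entry W_a[b,c] implies entries [a,c] and [c,a] of C_b if ⟨a,b,c⟩ is a collider, and of D_b otherwise.

These rules restate Definition 1, so their least solution gives 𝔆 and 𝔇. There are n product rules and O(nd²) rules on single entries. The latter can be generated in O(nd²) time by marking each neighbourhood in turn.

Block to dimension N = ⌈d^(1/3)⌉. The products become O(n(d/N)³) = O(nd²) rules. Setting an entry is a constant rule. An implication from P[i,j] to Q[i′,j′] is the inclusion

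Q ⊇ e(i′,i) · P · e(j,j′),

where e(r,s) has a single 1 in position (r,s). This takes O(1) rules. The system has O(nd²) rules in all, so it can be written and solved in time O(nd²N^(3−ε′)) = O(nd^(3−ε′/3)). ∎

**Proof of Theorem 3.** Fix a 2NPDA in the following standard normal form. Each transition reads the symbol under the head, moves the head by −1, 0 or 1, and either pushes or pops one specified stack symbol. The automaton starts at the left end marker with empty stack. It accepts there with empty stack, in a single accepting state.

For a word of length N, index matrices by the N+2 head positions. Each transition τ gives a single-diagonal matrix F_τ recording where it applies and where it moves the head. As in the dynamic program of Aho et al. [1968], take a variable M_pq for each pair of states, with rules

M_pp ⊇ I,  M_pr ⊇ M_pq M_qr,  M_pq ⊇ F_τ M_p′q′ F_σ.

The last rule is included whenever τ goes from p to p′ and pushes the symbol that σ pops in going from q′ to q.

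A run that starts and ends with empty stack is empty, or is a concatenation of two shorter such runs, or is one such run enclosed by a matching push and pop. By induction, M_pq[i,j] = 1 in the least solution exactly when there is such a run from (p,i) to (q,j). Acceptance is thus one entry of a system with O(1) rules and single-diagonal constants.

Put

ν = N^(3/(1+3δ)),  m = ⌈ν^(δ/3)⌉,  k = ⌈(N+2)/m⁴⌉.

Since δ ≤ 1, we have m⁴ = O(N), and so k = O(N/m⁴). Block to dimension m⁴ and apply Lemma 6. Add a move that selects the acceptance tuple and sends it to a new station with a one-element domain.

By Theorem 1, the resulting MAG has O(k³m³) = O(N³/m⁹) = O(ν) vertices and degree O(m³) = O(ν^δ). It is built in O(ν^(1+δ)) time. Adding isolated vertices gives n = Θ(ν) and degree at most n^δ.

One triple, or equally one mark of the core PAG, now decides acceptance. The total time is

O(ν^(1+δ) + ν^(1+3δ−ε)) = O(N^(3−η)). ∎

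**Proof of Corollary 7.** Membership in P follows by iterating Definition 1. For hardness, we reduce from evaluation of monotone circuits with binary gates, which is P-complete [Goldschlager, 1977].

Use a program of width 1, in which a station represents true when its relation is nonempty. A circuit input is an input rule with one box if it is true and none otherwise. An OR gate receives a swap from each argument, and an AND gate is a join. Theorem 1 gives a MAG of constant maximum degree in which one triple records the output.

Normalization only numbers the occurrences of each station and inserts gadgets of constant size. The edges of the MAG are determined by searches of constant depth in a class graph of bounded degree. Both steps use logarithmic space. ∎
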